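# A Short Proof of the Linear Programming Characterization of Optimal Multinomial Selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** In multinomial selection, independent trials are used to identify the most probable of $k$ alternatives. Fix a positive probability vector with a unique largest entry, a finite budget of trials, and a required probability of correct selection. Consider the procedures that stop on the basis of the win counts and ignore the labels of the alternatives. Tollefson, Goldsman, Kleywegt, and Tovey (2014) showed that a linear program finds a randomized procedure of this kind with the fewest expected trials, and that a mixed-integer program finds the best deterministic one. Their central theorem expresses label invariance by linear equations. We give a short proof of that theorem. After division by a monomial, the flow balance equations no longer involve the win probabilities, and one induction yields both implications. The two optimality theorems follow in their original generality.

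## 1. INTRODUCTION

Suppose that $k\ge2$ alternatives compete in independent trials, each of which has a single winner. Alternative $i$ wins with probability $p_i>0$, where $\sum_i p_i=1$. An experimenter observes the win counts, decides when to stop, and then selects an alternative with the most wins, breaking ties uniformly at random. At most $b$ trials are allowed. Let $N$ be the number of trials used, and let $\mathrm P(\mathrm{CS};p)$ be the probability of selecting the most probable alternative, which is assumed to be unique. For a specified $p$ and $P^\star$, the problem is to minimize $\mathrm E[N]$ subject to $\mathrm P(\mathrm{CS};p)\ge P^\star$.

The experimenter does not know which label belongs to the best alternative, so the stopping rule is required to treat all labels alike. Such a rule is called *admissible*. Tollefson, Goldsman, Kleywegt, and Tovey (TGKT) (2014) solve the problem for admissible rules by taking the probabilities of stopping and continuing as flows in a network. The obstacle is that admissibility equates ratios of flows, which is a nonlinear condition. Their main theorem replaces it by an equivalent linear one.

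In this paper we prove that theorem directly from flow balance. The idea is to divide each flow at the count vector $\eta$ by $p_1^{\eta_1}\cdots p_k^{\eta_k}$. The linear condition then says that the rescaled stopping flow is symmetric, and flow balance becomes a Pascal-type recursion that carries symmetry from one trial to the next.

We review earlier work in §2. In §3 we set out the programs, state the main theorem, and deduce the optimality theorems from it. An example appears in §4 and conclusions in §5. The proof of the main theorem is in the Appendix. No outside result is used.

## 2. LITERATURE REVIEW

The fixed-sample procedure for multinomial selection is due to Bechhofer, Elmaghraby, and Morse (1959). Sequential procedures with a few tunable parameters were later given by Ramey and Alam (1979) and Bechhofer and Kulkarni (1984), among others. TGKT instead optimize over all admissible count-based rules. The formulation and the three theorems in §3 are theirs.

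The only earlier proof of the main theorem that we know is in the appendix of TGKT. It has three stages.

1. Each sample path is paired with its relabeled image. Their probabilities are compared factor by factor, and the comparison is summed over paths to give a lemma on arrival probabilities.
2. The lemma is used to show that admissible procedures satisfy the linear equations.
3. For the converse, a violation of admissibility with the fewest trials is chosen, and the lemma is applied again to the part of the procedure that precedes it.

Our proof keeps the idea, present in the third stage, of working in order of the number of trials. It dispenses with the first stage and treats the two implications together. The conclusion of the TGKT lemma comes out as a by-product.

The tools are classical. Girshick, Mosteller, and Savage (1946) write the stopping probabilities of a binomial sampling plan as path counts times monomials. For multinomial plans, see Kremers (1990) and Bibbona and Rubba (2011). Hardwick and Stout (1999) compute such counts by forward recursion in order to evaluate sequential designs. For a deterministic procedure, our rescaled flows are exactly these counts. The correspondence between flows and procedures in Lemma 3.1 is standard for constrained Markov decision processes (Altman 1999), and Sokolov (2026) gives a continuous-time counterpart for randomized stopping. Our contribution is only the shorter argument built from these tools.

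## 3. OPTIMAL MULTINOMIAL SELECTION

### 3.1. Procedures

Let $\mathcal N_m$, called *level* $m$, be the set of vectors of $k$ nonnegative integers with sum $m$, and let $\mathcal N=\bigcup_{m=0}^b\mathcal N_m$. A *procedure* is a function $\phi:\mathcal N\to[0,1]$ that equals $1$ on $\mathcal N_b$. When the vector of win counts is $\eta$, the procedure stops with probability $\phi_\eta$ and otherwise conducts another trial. It is *deterministic* if $\phi$ takes only the values $0$ and $1$.

The *orbit* of $\eta$ is the set of its coordinate permutations, and $\eta_{[\,]}=(\eta_{[1]},\dots,\eta_{[k]})$ is its nondecreasing rearrangement. A function is *symmetric* if it is constant on each orbit. A point is *reached* if the procedure arrives there with positive probability.

**Definition 3.1.** A procedure $\phi$ is *admissible* if it is constant on every orbit that contains a reached point.

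We need no convention for $\phi$ at unreached points. We write $e_i$ for the $i$th unit vector, $p^\eta=\prod_i p_i^{\eta_i}$, and $\theta_i=p_k/p_i$. For the analysis, the best alternative is given the label $k$.

### 3.2. Optimal Procedures

#### 3.2.1. Decision Variables

For a procedure $\phi$, let $r_\eta$ be the probability of arriving at $\eta$. Let $f_\eta$ be the probability of arriving and stopping there, and let $f^i_\eta$ be the probability of arriving, continuing, and seeing $i$ win the next trial. Since the trials are independent,

$$f_\eta=\phi_\eta r_\eta,\qquad f^i_\eta=p_i(r_\eta-f_\eta), \tag{3.1}$$

$$r_0=1,\qquad r_\eta=\sum_{i:\,\eta_i>0}f^i_{\eta-e_i}\quad(\eta\ne0). \tag{3.2}$$

These equations determine $r_\eta$, $f_\eta$, and $f^i_\eta$ from $\phi$, one level at a time. The array $(f_\eta,f^i_\eta)$ is the *flow* of $\phi$, and its entries serve as the decision variables.

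#### 3.2.2. Objective Function

Classifying each trial by its winner and by the count vector that precedes it gives

$$\mathrm E[N]=\sum_{\eta\in\mathcal N}\sum_{i=1}^k f^i_\eta .$$

#### 3.2.3. Constraints

Throughout, $\eta$ ranges over $\mathcal N$ and $i$ over $\{1,\dots,k\}$.

**Flow Balance:**

$$f_0+\sum_i f^i_0=1,\qquad f_\eta+\sum_i f^i_\eta=\sum_{i:\,\eta_i>0}f^i_{\eta-e_i}\quad(\eta\neq0). \tag{3.3}$$

**Win Probabilities:**

$$f^k_\eta=\theta_i f^i_\eta. \tag{3.4}$$

**Nonnegativity and Budget:**

$$f_\eta\ge0,\qquad f^i_\eta\ge0,\qquad f^i_\eta=0\ \text{ if }\eta\in\mathcal N_b. \tag{3.5}$$

The procedure *created from* a solution of (3.3)–(3.5) is

$$\phi_\eta=\frac{f_\eta}{f_\eta+\sum_i f^i_\eta},$$

with $\phi_\eta=1$ when the denominator vanishes.

**Lemma 3.1.** *The flow of every procedure satisfies (3.3)–(3.5). Conversely, every solution of (3.3)–(3.5) is the flow of the procedure created from it.*

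*Proof.* For the flow of a procedure, (3.1) gives (3.4), (3.5), and $r_\eta=f_\eta+\sum_i f^i_\eta$. The last identity turns (3.2) into (3.3).

Given a solution, define $r_\eta$ by that identity, so that (3.3) becomes (3.2). By (3.5), the created $\phi$ is a procedure and $f_\eta=\phi_\eta r_\eta$. By (3.4), the numbers $f^i_\eta$ are proportional to the $p_i$. Their sum is $r_\eta-f_\eta$, so (3.1) holds. Since (3.1) and (3.2) determine the flow of $\phi$, the solution is that flow. ∎

**Admissibility:** The following is the main theorem of TGKT. Its proof is given in the Appendix.

**Theorem 3.1.** *Let $k\ge2$, let $b$ be a nonnegative integer, and let $p$ be a positive probability vector. A procedure is admissible if and only if its flow satisfies*

$$f_\eta=f_{\eta_{[\,]}}\prod_{\ell=1}^k\theta_\ell^{\,\eta_{[\ell]}-\eta_\ell}\qquad\text{for all }\eta\in\mathcal N. \tag{3.6}$$

Together with Lemma 3.1, this shows that (3.3)–(3.6) allow every admissible procedure and exclude every inadmissible one.

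**Minimum $\mathrm P(\mathrm{CS};p)$:** Let $t(\eta)$ be the number of maximal coordinates of $\eta$. The requirement $\mathrm P(\mathrm{CS};p)\ge P^\star$ reads

$$\sum_{\eta:\ \eta_k=\max_i\eta_i}\frac{f_\eta}{t(\eta)}\ge P^\star. \tag{3.7}$$

**Deterministic Stop:** For deterministic procedures, further variables $y_\eta$ are introduced, with

$$y_\eta\in\{0,1\},\qquad f_\eta\le y_\eta,\qquad \sum_i f^i_\eta\le1-y_\eta. \tag{3.8}$$

#### 3.2.4. Formulation

The linear program (LP) minimizes $\sum_{\eta,i}f^i_\eta$ subject to (3.3)–(3.7). The mixed-integer program (MIP) also imposes (3.8). Fix $k$, $b$, $P^\star$, and a positive probability vector $p$ with $p_k>\max_{i<k}p_i$. Call a procedure *eligible* if it is admissible and has $\mathrm P(\mathrm{CS};p)\ge P^\star$.

**Theorem 3.2.** *The LP has an optimal solution if and only if an eligible procedure exists. The procedure created from any optimal solution is eligible and minimizes $\mathrm E[N]$ among all eligible procedures.*

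**Theorem 3.3.** *The MIP has an optimal solution if and only if an eligible deterministic procedure exists. The procedure created from any optimal solution is eligible and deterministic, and it minimizes $\mathrm E[N]$ among all such procedures.*

*Proof of Theorems 3.2 and 3.3.* By Lemma 3.1 and Theorem 3.1, the feasible points of the LP are exactly the flows of eligible procedures, and the procedure created from a feasible point is eligible. The objective is $\mathrm E[N]$.

If $\phi$ is deterministic, then its flow satisfies (3.8) with $y=\phi$. Conversely, (3.8) forces $f_\eta=0$ or $\sum_i f^i_\eta=0$ at each $\eta$, so the created procedure is deterministic. Thus the flows feasible for the MIP are exactly those of eligible deterministic procedures.

Both feasible sets are closed, and all variables lie in $[0,1]$. Each minimum is therefore attained whenever the corresponding set is nonempty. ∎

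## 4. RESULTS

The proof of Theorem 3.1 uses the rescaled quantities $a_\eta=r_\eta/p^\eta$ and $s_\eta=f_\eta/p^\eta$. We illustrate them on the example of TGKT with $k=3$ and $b=5$. Table 1 lists one point from each reached orbit, with $q$ denoting the probability of continuing at $(2,1,0)$. Apart from $a_0=1$, each $a_\eta$ is the sum of $a-s$ over the points $\eta-e_i$. No entry depends on $p$.

**Table 1.** Rescaled arrival and stopping probabilities for $k=3$, $b=5$.

| $\eta$ | $\phi_\eta$ | $a_\eta$ | $s_\eta$ |
|---|---|---|---|
| $(0,0,0)$, $(1,0,0)$ | $0$ | $1$ | $0$ |
| $(2,0,0)$ | $1$ | $1$ | $1$ |
| $(1,1,0)$ | $0$ | $2$ | $0$ |
| $(2,1,0)$ | $1-q$ | $2$ | $2(1-q)$ |
| $(1,1,1)$ | $0$ | $6$ | $0$ |
| $(3,1,0)$ | $1$ | $2q$ | $2q$ |
| $(2,2,0)$ | $0$ | $4q$ | $0$ |
| $(2,1,1)$ | $1$ | $6+4q$ | $6+4q$ |
| $(3,2,0)$, $(2,2,1)$ | $1$ | $4q$ | $4q$ |

Restoring the monomials at $p=(0.2,0.2,0.6)$ gives

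$$\mathrm P(\mathrm{CS};p)=0.7344+0.02304\,q,\qquad \mathrm E[N]=2.704+0.5376\,q.$$

The value $P^\star=0.75$ is attained at $q=65/96$. Then $\phi_{(2,1,0)}=31/96\approx0.3229$ and $\mathrm E[N]=3.068$, in agreement with the numerical solution reported by TGKT.

## 5. CONCLUSIONS

For a finite budget and a specified probability vector, the linear description of admissible procedures follows from a single rescaling of the flow balance equations. This gives a short, self-contained route to the optimality of the LP and MIP of TGKT. As in their theorems, the guarantee concerns the specified vector $p$. We have not addressed their conjecture on the least favorable configuration.

## A. APPENDIX: PROOF OF THEOREM 3.1

*Proof.* Put $a_\eta=r_\eta/p^\eta$ and $s_\eta=f_\eta/p^\eta$. Since $\eta$ and $\eta_{[\,]}$ have the same sum, the product in (3.6) equals $p^\eta/p^{\eta_{[\,]}}$. Hence (3.6) says exactly that $s$ is symmetric. Dividing (3.1) and (3.2) by $p^\eta$, and using $p^\eta=p_i\,p^{\eta-e_i}$, gives

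$$s_\eta=\phi_\eta a_\eta,\qquad a_0=1,\qquad a_\eta=\sum_{i:\,\eta_i>0}\bigl(a_{\eta-e_i}-s_{\eta-e_i}\bigr)\quad(\eta\ne0). \tag{A.1}$$

Assume either that $\phi$ is admissible or that $s$ is symmetric. We show, level by level, that both properties hold.

Suppose that $a$ is symmetric on $\mathcal N_m$, as it is for $m=0$. On an orbit in $\mathcal N_m$ where $a>0$, the function $s=\phi a$ is constant if and only if $\phi$ is. On an orbit where $a=0$, the function $s$ vanishes and admissibility requires nothing. So the two properties are equivalent on $\mathcal N_m$. One of them is assumed, and hence both hold there.

In particular, $a-s$ is symmetric on $\mathcal N_m$. If $m<b$, then permuting the coordinates of $\eta\in\mathcal N_{m+1}$ only reorders the terms of the sum in (A.1). Thus $a$ is symmetric on $\mathcal N_{m+1}$, which completes the induction. ∎
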